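# Correlated Equilibria in Markov Games with Independent Linear Function Approximation Take $d^{\Theta(H^{3/2}/\epsilon)}$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov Games with independent linear function approximation, an $\epsilon$-Coarse Correlated Equilibrium (CCE) can be learned from a number of episodes that is polynomial in the number of agents $m$, the dimension $d$, the horizon $H$ and $1/\epsilon$, and only logarithmic in the number of actions $A$ (Dai et al., 2024). This paper shows that no such guarantee holds for Correlated Equilibria (CE), and determines what replaces it. With two agents, one state and noiseless feedback, an $\epsilon$-CE already requires $d^{\Omega(1/\epsilon)}$ samples in games with $\log A\le d$. With more agents, $A^{1/2-o(1)}$ episodes are necessary even when $m$, $d$ and $1/\epsilon$ are polylogarithmic in $A$. Finally, for enough agents, large $d$ and $\log A\le d$, the minimax sample complexity is $d^{\Theta(H^{3/2}/\epsilon)}$. The lower bounds apply to centralized learners with a simulator. The matching upper bound uses only online access and rests on a variance-sensitive swap-regret reduction.

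## 1 Introduction

Multi-Agent Reinforcement Learning (MARL) asks how self-interested agents can reach an equilibrium of an unknown environment. The joint action space, the state space and each agent's own action set may all be too large to explore.

*Independent linear function approximation* (Cui et al., 2023; Wang et al., 2023) addresses this by giving every agent its own $d$-dimensional features. In this model, Dai et al. (2024) learn a Markov $\epsilon$-CCE from $\tilde O(m^4d^5H^6\epsilon^{-2})$ samples. Their bound is *i)* polynomial in $m$, *ii)* optimal in $\epsilon$, and *iii)* logarithmic in $A$.

A CCE only guards against an agent who ignores its recommended action. A CE also guards against an agent who reads the recommendation before deviating. For CE, Cui et al. (2023) proved a bound of $\tilde O(m^4d^4H^{10}A\epsilon^{-4})$. It is natural to ask whether the improvement of Dai et al. carries over.

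We show that it does not, even if *ii)* is relaxed to an arbitrary polynomial rate.

| Setting | Episodes for an $\epsilon$-CE | Result |
|---|---|---|
| $m=2$, $\log A\le d$, $d\ge \mathrm{poly}(H/\epsilon)$ | at least $d^{\Omega(H/\epsilon)}$ | Theorem 3.1 |
| $H=2$, and $m,d,1/\epsilon\le\mathrm{polylog}(A)$ | at least $\Omega(\sqrt A/\log^3A)$ | Theorem 4.4 |
| $m=\mathrm{poly}(H/\epsilon)$, $\log A\le d$, $d$ large | at least $d^{\Omega(H^{3/2}/\epsilon)}$ | Theorem 4.5 |
| all parameters | at most $\mathrm{poly}(m,d)\,(2H\log A/\epsilon)^{O(H^{3/2}/\epsilon)}$ | Theorem 5.1 |

### 1.1 Key Insights and Technical Overview

A learner in self-play may look ahead, repeat queries, and discard or reweight anything it has played. A hard instance must therefore defeat *every* distribution over the joint actions that the learner can find. We achieve this with one fixed deviation that is profitable, on average over agents, at each such joint action.

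1. **A hidden tree.** The nodes of a tree of depth $D$ carry secrets, which can only be uncovered in depth-first order. A $d$-dimensional action can store all the secrets on the boundary of the explored region. Storing them gains $\Omega(1/D)$ against an opponent who has explored at least as far, and loses much less against any other opponent. This gives the exponent $1/\epsilon$ with two agents.

2. **Moving the game into the transitions.** Large stakes must be delivered through transitions, which have to be linear in *every* agent's features. We build a randomized vote with this property. A second family of agents forecasts each outcome, and the CE conditions force these forecasts to be calibrated. The forecast errors then sum to about $\sqrt H$, so a small bias in each step is amplified by a factor $H^{3/2}$.

3. **A smooth window for swap regret.** The reduction of Dagan et al. (2024) and Peng and Rubinstein (2024) mixes $D$ time scales uniformly. Applied layer by layer, it gives the exponent $H^2/\epsilon$. We use a smooth mixture instead. The regret then scales with the on-policy standard deviation, and the exponent becomes $H^{3/2}/\epsilon$.

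### 1.2 Related Work

**Markov Games with Independent Function Approximation.** Besides the works above, Fan et al. (2024) study this model under local access, and Gai and Shi (2026) study a robust version. Both learn CCE. The guarantees in this line assume linearity against different classes of opponent policies. Our hard instances are linear against all Markov policies, so that choice does not affect our lower bounds.

**Swap Regret.** Dagan et al. (2024) and Peng and Rubinstein (2024) reach average swap regret $\epsilon$ in $(\log A/\epsilon)^{O(1/\epsilon)}$ rounds. They also prove lower bounds against adversarial loss sequences. Daskalakis et al. (2024) extend these to extensive-form games of size $d$, obtaining $\exp(\Omega(\min\{d^{1/14},\epsilon^{-1/6}\}))$ rounds. We borrow from these works the use of tree-structured instances whose rewards grow with depth. Their lower bounds do not constrain a learner that controls all agents.

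**Complexity of Correlated Equilibria.** Anagnostides et al. (2026a) reduce contraction fixed points to CE in concave quadratic games. Among other hardness results, Anagnostides et al. (2026b) show that finding a polynomially supported CE of an explicit multilinear game with constantly many players is PPAD-hard at exponentially small accuracy. Such a game has polynomially many parameters, so that theorem concerns computation rather than samples. Our bounds are unconditional and apply at every sufficiently small constant accuracy. We know of no earlier sample lower bound for games with linear features that matches the algorithmic exponent $1/\epsilon$.

**Borrowed Tools.** Revealing hidden random vectors one at a time is a standard technique in oracle complexity (Nemirovski, 1994). Our polynomial set systems are those of Kautz and Singleton (1964) and Nisan and Wigderson (1994). The link between calibration and CE goes back to Foster and Vohra (1997). Our algorithm uses policy replay (Cui et al., 2023; Wang et al., 2023) and the total-variance argument of Azar et al. (2013).

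## 2 Preliminaries

**Markov Games.** There are $m$ agents, and agent $i$ has an action set $\mathcal A^i$ of size at most $A$, where $A\ge2$. States are divided into layers $\mathcal S_1=\{s_1\},\dots,\mathcal S_{H+1}$. When the joint action $\boldsymbol a$ is played at $s\in\mathcal S_h$, agent $i$ suffers a deterministic loss $\ell^i(s,\boldsymbol a)\in[0,1]$. The next state is drawn from $\mathbb P(\cdot\mid s,\boldsymbol a)$. We write $\log$ for the binary logarithm.

**Policies and Value Functions.** A Markov policy $\pi$ assigns to each state a distribution over joint actions. The expected total loss of agent $i$ from state $s$ is $V^i_\pi(s)$. A *product softmax policy* is one in which the agents act independently with $\pi^i(a\mid s)\propto\exp(\phi^i(s,a)^\top\vartheta^i_h)$, for the features $\phi^i$ below and arbitrary vectors $\vartheta^i_h$.

**Correlated Equilibrium.** A *modification* of agent $i$ is a map $\psi:\mathcal S\times\mathcal A^i\to\mathcal A^i$. The policy $\psi\diamond\pi$ draws $\boldsymbol a\sim\pi(\cdot\mid s)$ and replaces $a^i$ by $\psi(s,a^i)$. As in Cui et al. (2023), $\pi$ is an *$\epsilon$-CE* if
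$$V^i_\pi(s_1)-V^i_{\psi\diamond\pi}(s_1)\le\epsilon\qquad\text{for all } i\text{ and }\psi .$$
Each layer is visited once, so the same inequality then holds for randomized modifications.

**Independent Linear Function Approximation.** We use the model of Dai et al. (2024).

**Assumption 2.1.** Each agent has a known map $\phi^i:\mathcal S\times\mathcal A^i\to\mathbb R^d$ with $\|\phi^i\|_2\le1$. For every policy $\pi$ in a class $\Pi$, every $i$ and every $h$, there are a vector $\nu$ and a vector of signed measures $\mu$ such that, on $\mathcal S_h\times\mathcal A^i$,
$$\mathbb E_{\boldsymbol a^{-i}\sim\pi^{-i}(s)}\,\ell^i(s,\boldsymbol a)=\phi^i(s,a^i)^\top\nu,\qquad \mathbb E_{\boldsymbol a^{-i}\sim\pi^{-i}(s)}\,\mathbb P(\cdot\mid s,\boldsymbol a)=\phi^i(s,a^i)^\top\mu(\cdot).$$
Moreover, $\|\nu\|_2\le\sqrt d$ and $\|\int V\,d\mu\|_2\le\sqrt d\,\|V\|_\infty$ for all $V$.

Our lower bounds take $\Pi$ to be all Markov policies. Our upper bound only needs $\Pi$ to contain the product softmax policies.

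For finite instances, the norm conditions can always be arranged. By the Kiefer–Wolfowitz theorem, a finite spanning subset of $\mathbb R^d$ supports a distribution whose second moment $\Sigma$ satisfies $\phi^\top\Sigma^{-1}\phi\le d$ on the set. Replace $\phi$ by $\Sigma^{-1/2}\phi/\sqrt d$, after restricting to the span if necessary. Every linear function bounded by one then has a coefficient vector of norm at most $\sqrt d$. Hence we only verify linearity for our instances.

**Learners.** A learner controls all agents, sees all observations, and must output a Markov $\epsilon$-CE with probability at least $2/3$. Our lower bounds remain valid if each episode is replaced by $H$ simulator calls at arbitrary states.

## 3 Lower Bound for Two Agents

**Theorem 3.1 (Two Agents).** *For all integers $B\ge2$ and $D,H\ge1$, there is a family of two-agent games satisfying Assumption 2.1, with one state per layer and*
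$$d\le2^{15}BD^5\log^2B,\qquad A\le2^d,$$
*on which learning an $\frac{H}{32D}$-CE takes at least $B^D/H$ episodes. This holds even if every step reveals the losses of all actions of both agents.*

For $\epsilon\le H/32$, take $D=\lfloor H/(32\epsilon)\rfloor$. This gives $d^{\Omega(H/\epsilon)}$ once $d$ exceeds a fixed polynomial in $H/\epsilon$. Taking $B=2$ and $H=1$ gives $2^{\Omega(d^{1/5})}$ at accuracy $\Theta(d^{-1/5})$.

**Construction.** Number the nodes of the complete $B$-ary tree of depth $D$ as $0,1,\dots,N$ in depth-first preorder. Let $P_t$ be the set of non-root nodes on the path to $t$, including $t$. Let $q$ be the least power of two with $q\ge32D\log N$.

The coordinates form $DB$ blocks indexed by $[D]\times[B]$, each a copy of $\mathbb F_q^2$. An action is a sign vector $x$ on all coordinates, and its feature is $(1,x)$.

Suppose node $t$ has depth $k$ and is a $j$-th child. Consider the polynomial whose coefficients are the binary digits of $t$, and let $I_t$ be its graph inside block $(k,j)$. Then $|I_t|=q$, and $|I_t\cap I_{t'}|\le\log N$ for $t\ne t'$.

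The secret $z_t$ has independent uniform signs on $I_t$ and is zero elsewhere. Set $\sigma_t(x)=\langle x,z_t\rangle/q$, and say that $x$ *passes* $t$ if $\sigma_t(x)>1/2$. Let $\mathrm{last}(x)$ be the largest node that $x$ passes, or $0$ if there is none. Put $\tau(x)=\min\{\mathrm{last}(x)+1,N\}$.

In every layer, an agent who plays $x$ against $y$ suffers
$$\ell(x,y)=\frac12-\frac1{2D}\sum_{t\in P_{\tau(y)}}\sigma_t(x).$$
This loss lies in $[0,1]$ and is linear in $(1,x)$. The transitions are constant, so Assumption 2.1 holds.

*Proof Sketch of Theorem 3.1.* Let an agent write into $x$ the secrets of all nodes just outside $\{0,\dots,\mathrm{last}(x)\}$. Every path to a later node meets one of them, so the less advanced agent gains $\Omega(1/D)$. The overlaps are small, so the other agent loses much less. A CE must therefore use actions that pass $N$, while each query uncovers only one new secret. Appendix A gives the proof. ∎

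## 4 Lower Bounds for Many Agents

The loss in Section 3 is nonlinear in the opponent's action, so it cannot serve as a transition probability. We now build a random experiment that can.

### 4.1 A Multilinear Round

Fix integers $B,D,1/\rho\ge2$, and set
$$N=B^D,\quad n=\frac{D^2}{\rho^2},\quad M=nN,\quad \eta=\frac{\rho}{nB^2},\quad \gamma=\frac1{8D},\quad r_k=\frac14\Big(1-\frac1{2D}\Big)^{-k}.$$
For $0\le k<D$, we have $r_k\in[\frac14,\frac12]$.

**Actions.** Nodes are strings over $[B]$ of length at most $D$. Each node $vj$ with $j\ge2$ has an independent uniform secret $z_{vj}\in[M]$. There are $n$ agents. An action is a tuple $x=(v,c_2,\dots,c_B)$ with $|v|<D$ and $c_j\in[M]$. Its *level* is $|v|$.

This action *covers* the child $vj$ of its own node if $c_l=z_{vl}$ for all $2\le l\le j$. It covers no other nodes. For any internal node $u$, let $\mathrm{len}_u(x)$ be the largest $j$ such that $x$ covers $uj$, or $1$ if there is none. The *key* of $v$ is the action $(v,z_{v2},\dots,z_{vB})$.

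**Features.** Let $q$ be the least power of two with $\eta q\ge(B+1)\log M$. There are at most $M^{B+1}$ strings $(v,c_2,\dots,c_j)$ with $1\le j\le B$. Assign them distinct polynomials over $\mathbb F_q$ of degree at most $\eta q$.

The feature $\varphi(x)$ has blocks $(k,j)\in\{0,\dots,D-1\}\times[B]$, each indexed by $\mathbb F_q^2$. Block $(|v|,j)$ is the indicator of the graph assigned to $(v,c_2,\dots,c_j)$. The blocks of other levels are zero. The dimension is $DBq^2=\mathrm{poly}(B,D,1/\rho)$.

The *score* $\sigma_{uj}(x)$ is the average of block $(|u|,j)$ over the graph assigned to $(u,z_{u2},\dots,z_{uj})$. It is linear in $\varphi(x)$. It equals $1$ if $x$ covers $uj$, and lies in $[0,\eta]$ otherwise.

**The round.** Given a joint action, generate $W\in\{0,1\}^n$ as follows.

1. Each agent independently becomes a *witness* with probability $\rho$.
2. Walk down from the root. At node $v$, each witness whose action $x$ has level $|v|$ draws an independent report $J\in[B]$ with
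$$\Pr(J\ge j)=(1-B\eta)\,\sigma_{vj}(x)+(B+1-j)\eta,\qquad 2\le j\le B. \tag{1}$$
Move to the child given by the $D$-th largest report. If there are fewer than $D$ reports, move to the first child.
3. The *target* $\tau$ is the node that follows the resulting leaf in preorder. There is no target if this leaf is the last one.
4. Suppose agent $i$ is not a witness, its action $x$ has level $k$, and the target exists and has depth greater than $k$. Then set $p_i=\frac14+r_k\sigma_u(x)$, where $u$ is the prefix of $\tau$ of length $k+1$. In every other case set $p_i=\frac14$.
5. Draw $W_i\sim\mathrm{Bernoulli}(p_i)$ independently. Only $W$ is observed.

**Lemma 4.1 (Linearity).** *The round is well defined. For fixed actions of the other agents, the law of $W$ is linear in each agent's feature. Constants are also linear in $\varphi$.*

### 4.2 A Profitable Deviation and a Hidden Key

Define a randomized modification of $x=(v,c_2,\dots,c_B)$. With probability $1/(2D)$, play the key of the root. Otherwise play the *fallback*. The fallback is the key of the child $vj$ with $j=\mathrm{len}_v(x)$ if $|v|<D-1$, and is $x$ itself if $|v|=D-1$.

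The *$i$-tilted round* is the original round with $p_i$ replaced by $p_i+\gamma$. Let $\zeta_i(\boldsymbol a)$ be the total variation distance between two laws of $W$: its law in the $i$-tilted round, and its law when agent $i$ applies the modification.

**Lemma 4.2 (Deviating Adds a Bias).** *If $\boldsymbol a$ does not contain the root key, then $\frac1n\sum_i\zeta_i(\boldsymbol a)\le4\rho$.*

**Lemma 4.3 (The Root Key Is Hidden).** *An algorithm that adaptively plays $Q$ rounds uses the root key with probability at most $2Q/N$.*

### 4.3 Main Guarantees

Using a single round as the first transition of a game gives a polynomial lower bound in $A$.

**Theorem 4.4 (Polynomial Dependency on Actions).** *For infinitely many $A$, there is a family of games satisfying Assumption 2.1 with $H=2$, $m=O(\log^4A)$ and $d=\mathrm{polylog}(A)$, on which learning an $\epsilon$-CE with $\epsilon=\Theta(1/\log A)$ takes $\Omega(\sqrt A/\log^3A)$ episodes.*

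For longer horizons, we play about $H/2$ rounds and add a forecaster for each outcome. Each original agent is then paid according to how far its outcomes exceed their forecasts, measured on the scale $\sqrt H$.

**Theorem 4.5 (Dependency on the Horizon).** *Let $H\ge2$ and $\epsilon\le10^{-5}$. There is $m=O(H^8/\epsilon^4)$ such that the following holds for every $d\ge\exp(\mathrm{poly}(H/\epsilon))$. Learning an $\epsilon$-CE of $m$-agent games satisfying Assumption 2.1 with $\log A\le d$ takes $d^{\Omega(H^{3/2}/\epsilon)}$ episodes.*

Appendix B proves all statements of this section.

## 5 A Matching Algorithm

For $\epsilon\le1$, set
$$\alpha=\frac{\epsilon}{20H},\quad D=2\Big\lceil\frac{32H^{3/2}}\epsilon\Big\rceil,\quad B=\Big\lceil\frac{2H^2\ln A}{\alpha^2}\Big\rceil,\quad \beta=\frac1H\sqrt{\frac{2\ln A}B},\quad \Gamma=\frac{8H^2}\epsilon,\quad\lambda=\frac{\alpha^2}{4dH^2\Gamma}.$$
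The time scales receive probabilities
$$w_k\propto\min\{k,D-k\}^2,\qquad 0\le k\le D.$$

For each $(i,h)$, keep a matrix $\Lambda^i_h$, initially $\lambda I$, and a replay list, initially empty. An entry of the list consists of a roll-in policy and a rule $e:\mathcal S_h\to\mathcal A^i$. A state $s\in\mathcal S_h$ is *known to $i$* if $\|\phi^i(s,a)\|^2_{(\Lambda^i_h)^{-1}}\le\Gamma$ for all $a$.

**Algorithm 1.** Repeat the following epoch.

1. Set $\underline V^i=0$ on $\mathcal S_{H+1}$. For $h=H,\dots,1$, do the following.

   **(a)** Visit the leaves $\omega\in[B]^D$ in lexicographic order. Once a node $v$ is completed, let $\hat\theta^i_v$ be the average of $\hat\theta^i_\omega$ over its leaves. Define
   $$p^i_{vj}(a\mid s)\propto\exp\Big(-\beta\,\phi^i(s,a)^\top\sum_{j'<j}\hat\theta^i_{vj'}\Big),\qquad \bar p^i_\omega=\sum_{k=1}^{D-1}w_k\,p^i_{\omega_1\cdots\omega_k}.$$

   **(b)** At leaf $\omega$, collect fresh samples for each agent $i$ and each entry of its list. Roll in to layer $h$, let agent $i$ play $e(s)$, and let each other agent $j$ independently play $\bar p^j_\omega$. Record $\phi=\phi^i(s,e(s))$ and $y=\ell^i+\underline V^i(s')$. Set
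   $$\hat\theta^i_\omega=(\Lambda^i_h)^{-1}\sum_{\text{entries}}\widehat{\mathbb E}[\phi y].$$

   **(c)** Set $\pi(\cdot\mid s)=\operatorname{avg}_\omega\prod_i\bar p^i_\omega(\cdot\mid s)$ and
   $$\hat\Phi^i(s)=\sum_a\min_b\ \operatorname{avg}_\omega\ \bar p^i_\omega(a\mid s)\,\phi^i(s,b)^\top\hat\theta^i_\omega .$$
   If $s$ is known to $i$, let $\underline V^i(s)$ be $\hat\Phi^i(s)-\alpha$ clipped to $[0,H-h+1]$. Otherwise let $\underline V^i(s)=0$.

2. For each $(i,h)$, let $e(s)$ maximize $\|\phi^i(s,a)\|_{(\Lambda^i_h)^{-1}}$. Compute an empirical second moment $\hat C$ of $\phi^i(s_h,e(s_h))$ under $\pi$. If $\operatorname{tr}((\Lambda^i_h)^{-1}\hat C)>1$, add $(\pi,e)$ to the list and add $\hat C$ to $\Lambda^i_h$.

3. If no list has grown, return $\pi$.

**Theorem 5.1 (Guarantee of Algorithm 1).** *Suppose Assumption 2.1 holds for product softmax policies. With suitable sample sizes, Algorithm 1 returns a Markov $\epsilon$-CE with probability $1-\delta$, using at most*
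$$\mathrm{poly}(m,d)\,\log(2/\delta)\,\big(2H\log A/\epsilon\big)^{O(H^{3/2}/\epsilon)}$$
*episodes. The bound does not depend on the number of states.*

*Proof Sketch.* At one state, let $L_k$ be the agent's expected loss when it uses time scale $k$. Its swap regret is essentially at most $\sum_k(w_k-w_{k-1})L_k$. For our weights, Cauchy–Schwarz bounds this by $O(1/D)$ times the standard deviation of the on-policy loss-to-go. These standard deviations sum to $O(H^{3/2})$ along an episode. Appendix C gives the proof. ∎

Combining Theorems 3.1, 4.5 and 5.1 determines the exponent.

**Corollary 5.2 (Minimax Sample Complexity).** *Consider games with $\log A\le d$. Let $\epsilon\le10^{-5}$, and let $d$ be sufficiently large in terms of $m,H,\epsilon$. There is an absolute constant $C$ such that, for $H\ge2$ and $m\ge CH^8/\epsilon^4$, the minimax sample complexity of $\epsilon$-CE is*
$$d^{\Theta(H^{3/2}/\epsilon)}.$$
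*For constant $H$ and every $m\ge2$, it is $d^{\Theta(1/\epsilon)}$.*

## 6 Conclusion

The guarantee of Dai et al. (2024) cannot be extended from CCE to CE. For CCE, the sample complexity has constant degree in $d$ and $\log A$. For CE, the optimal degree is $\Theta(H^{3/2}/\epsilon)$.

Three gaps remain. Among bounds polynomial in the other parameters, the best power of $A$ lies between $1/2$ and $1$. For two agents, the exponent lies between the orders $H/\epsilon$ and $H^{3/2}/\epsilon$. Finally, Theorem 4.5 needs exponentially large $d$, which Theorem 3.1 does not.

# Supplementary Materials

## A Analysis of the Two-Agent Game (Theorem 3.1)

Since $B^D\le N\le2B^D$, we have $\log N\le2D\log B$ and $q<128D^2\log B$. Thus $d=1+DBq^2$ satisfies the stated bound.

### A.1 The Modification

For $0\le t\le N$, let
$$R_t=\{u>t:\ \mathrm{parent}(u)\le t\}.$$
Subtrees are intervals in preorder. Hence the parent of each $u\in R_t$ is $t$ or an ancestor of $t$. There is at most one such parent per depth, so the nodes of $R_t$ belong to distinct blocks.

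Let $\psi(x)$ be obtained from $x$ by writing $z_u$ on $I_u$ for every $u\in R_{\mathrm{last}(x)}$. This has two effects.

- If $u\in R_{\mathrm{last}(x)}$, its score rises from at most $1/2$ to $1$.
- Any other node shares its block with at most one overwritten set. Its score falls by at most $2\log N/q\le1/(16D)$.

Suppose $\mathrm{last}(x)<\tau(y)$. Then the first node of $P_{\tau(y)}$ that exceeds $\mathrm{last}(x)$ belongs to $R_{\mathrm{last}(x)}$. Since $|P_{\tau(y)}|\le D$, all $x,y$ satisfy
$$\ell(x,y)-\ell(\psi(x),y)\ge\frac1{4D}\mathbf 1\{\mathrm{last}(x)<\tau(y)\}-\frac1{32D}.$$
If neither action passes $N$, the indicator equals one for at least one of the two agents.

Let $\pi$ be an $\frac H{32D}$-CE. Draw a uniform layer, and draw a joint action from $\pi$ at that layer. Let $p$ be the probability that neither action passes $N$. Adding the two agents' CE inequalities gives
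$$\frac p{4D}-\frac1{16D}\le\frac1{16D}.$$
Therefore $p\le1/2$.

### A.2 Hiding the Last Node

Suppose a learner succeeds with $T$ episodes, where $TH<N$. Append one query drawn from its output as above. The resulting algorithm makes at most $N$ queries. With probability at least $1/3$, it plays an action that passes $N$.

Consider a modified oracle that answers query $j$ after computing $\mathrm{last}$ from the nodes smaller than $j$ only. Both loss vectors in this answer depend only on $z_1,\dots,z_j$. Against this oracle, query $j$ is therefore independent of $z_j,\dots,z_N$.

By Hoeffding's inequality, an action independent of $z_t$ passes $t$ with probability at most $e^{-q/8}\le N^{-5}$. So the probability that some query $j$ contains an action passing some $t\ge j$ is at most $2N^{-3}\le1/4$. Outside this event, the modified and true oracles agree throughout, and no played action passes $N$. This is a contradiction. Hence $TH\ge N\ge B^D$. ∎

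## B Analysis of the Many-Agent Games

### B.1 Linearity (Lemma 4.1)

An action that covers $v(j+1)$ also covers $vj$. Hence $\sigma_{v(j+1)}\le\sigma_{vj}+\eta$. The right side of (1) is therefore nonincreasing in $j$ and lies in $[0,1]$, so it defines a distribution. Equation (1) also gives
$$\Pr(J>\mathrm{len}_v(x))\le B\eta,\qquad\Pr(J<\mathrm{len}_v(x))\le B\eta. \tag{2}$$

Fix the other agents' actions and the level $k$ of agent $i$. In any execution, its action is consulted at most once: for a report if it is a witness, and for $W_i$ otherwise. Thus the law of $W$ is an affine function of its scores at depth $k+1$.

These scores vanish on actions of other levels. The indicator of level $k$ is linear, since it is the sum of block $(k,1)$ divided by $q$. Summing over $k$ proves both linearity claims. ∎

### B.2 Deviating Adds a Bias (Lemma 4.2)

Define the *exact walk* by using the same witnesses and replacing every report at $v$ by $\mathrm{len}_v(x)$. By (2), the actual walk differs from it with probability at most $2nB\eta\le\rho$. Because $\boldsymbol a$ contains no root key, the exact walk avoids the last child of the root. It therefore has a target $\tau$.

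Let the exact walk move from $v_k$ to $v_kj_k$ at depth $k$. Call an agent with a level-$k$ action $x$ *ahead* if $\mathrm{len}_{v_k}(x)>j_k$.

**Few agents are ahead.** The node $v_k$ is independent of which level-$k$ agents are witnesses. Given $v_k$, list these agents in decreasing order of $\mathrm{len}_{v_k}$. Scan the list until the $D$-th witness or the end. Every agent who is ahead gets scanned, and the expected number scanned is at most $D/\rho$. Summing over depths, the expected number of agents ahead is at most $D^2/\rho=n\rho$.

**The other non-witnesses gain $\gamma$.** Consider a non-witness who is not ahead and plays $x=(v,c_2,\dots,c_B)$ at level $k$. Call an action *rewarded* if it covers a prefix of $\tau$. The root key is always rewarded. Let $u$ be the child of $v$ with index $\mathrm{len}_v(x)$.

- *Suppose $x$ is rewarded.* Every proper prefix of $\tau$ lies on the walk, so $v=v_k$. The covered prefix is $vj$ for some $j\ge j_k$. Since $j\le\mathrm{len}_v(x)\le j_k$, this prefix equals $u$ and lies on the walk. The target is not on the walk, so $u$ is a proper prefix of $\tau$. Hence $k<D-1$, and the key of $u$ is rewarded. The modification changes the expected reward from $r_k$ to
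$$\Big(1-\frac1{2D}\Big)r_{k+1}+\frac{r_0}{2D}=r_k+\gamma.$$
- *Suppose $x$ is not rewarded.* Since $x$ covers $u$, the node $u$ is not a prefix of $\tau$. So the fallback is not rewarded either. The expected reward changes from $0$ to $r_0/(2D)=\gamma$.

Scores differ from coverage indicators by at most $\eta$. In both cases, the modified success probability is therefore within $\eta\le\rho$ of $p_i+\gamma$.

**Coupling.** Couple the tilted and modified rounds by using the same witnesses. When $i$ is not a witness, also use the same reports and the same $W_j$ for $j\ne i$. The coupling can fail only if $i$ is a witness, the walk is not exact, $i$ is ahead, or the last coin $W_i$ disagrees. Averaged over $i$, each of these four events contributes at most $\rho$. ∎

### B.3 The Root Key Is Hidden (Lemma 4.3)

We may assume $Q\le N/2$. Number the leaves $1,\dots,N$ from left to right. In round $t$, call a node *open* if its leftmost leaf has number at most $t$, and *closed* otherwise. The first child of an open internal node is open.

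Consider a *capped* experiment, in which every report is truncated to the index of the last open child. In round $t$, its walk ends at one of the first $t$ leaves. Its target is therefore open in round $t+1$.

By (1), the law of the truncated reports uses only the secrets of open nodes. Step 4 uses only the secrets of prefixes of the target and of their left siblings. Thus the law of the observation in round $t$ depends only on secrets that are open in round $t+1$. Consequently, the joint action in round $t$ is independent of the secrets that are closed in round $t$.

Call an action $(v,c_2,\dots,c_B)$ *lucky* if $v$ is open, $v$ has a first closed child $vj$, and $c_j=z_{vj}$. By independence, a given round contains a lucky action with probability at most $n/M=1/N$.

The cap changes the walk only if $D$ reports at some visited node exceed it. If no action is lucky, (2) bounds the probability of this by
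$$D(nB\eta)^D=D(\rho/B)^D\le1/N.$$

So, except with probability $2Q/N$, no action is lucky and the cap never changes a walk. On this event, the capped and true experiments coincide when run on the same randomness. The last child of the root is closed throughout the first $N/2$ rounds. The root key would therefore be lucky, so it is never played. ∎

### B.4 Proof of Theorem 4.4

Take $B=2$, $\rho=1/(128D)$ and $\epsilon=\gamma/2$. Play one round at $s_1$, and let the next state be $W$. The first layer has no losses. In the second layer, agent $i$ suffers $1-W_i$.

Use the feature $\varphi$ in the first layer and $(1,W_i)$ in the second. By Lemma 4.1, Assumption 2.1 holds for all Markov policies. We have $m=n=O(D^4)$, $d=\mathrm{poly}(D)$ and $A=(N-1)M=\Theta(D^44^D)$.

Let $\pi$ be an $\epsilon$-CE, and let $p$ be its probability of using the root key at $s_1$. The modification gains agent $i$ at least $\gamma-\mathbb E_\pi\zeta_i$. Averaging over agents and applying Lemma 4.2 gives
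$$\gamma/2\ge\gamma-4\rho-p.$$
Since $4\rho=\gamma/4$, we obtain $p\ge\gamma/4$.

Run a successful $T$-episode learner, and then play its output once. Lemma 4.3 gives $\frac23\cdot\frac\gamma4\le2(T+1)/N$. Therefore
$$T+1\ge\frac{2^D}{96D}=\Omega\Big(\frac{\sqrt A}{\log^3A}\Big).\qquad∎$$

### B.5 Proof of Theorem 4.5

Set
$$G=\lfloor H/2\rfloor,\qquad D=\Big\lfloor\frac{G^{3/2}}{800\epsilon}\Big\rfloor,\qquad\frac1\rho=\Big\lceil\frac{16G^2}\epsilon\Big\rceil .$$
Then
$$100\epsilon\le\gamma G^{3/2}\le200\epsilon\le1/384. \tag{3}$$

**The game.** In each of the first $G$ layers, the $n$ *main agents* play a round. All rounds use the same secrets. Write $W_{i,h}$ for the outcomes.

For every $(i,h)\in[n]\times[G]$, add a *forecaster* whose action $b_{i,h}$ matters only in layer $h$. It chooses from a grid of $O(\sqrt{G/\epsilon})$ points in $[0,1]$ that approximates every point of $[0,1]$ within $\sqrt{\epsilon/G}$. The state records all past outcomes and forecasts.

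Losses occur only in layers $G+1,\dots,2G$. In each of these layers, forecaster $(i,h)$ suffers $(b_{i,h}-W_{i,h})^2$. Main agent $i$ suffers $\frac12-f_i$, where
$$f_i=\frac1{12\sqrt G}\ \mathrm{clip}_{[-6\sqrt G,\,6\sqrt G]}\Big(\sum_{h=1}^G(W_{i,h}-b_{i,h})\Big)\in\Big[-\frac12,\frac12\Big].$$

Main agents use the features $e_s\otimes\varphi(x)$, and forecasters use $e_s\otimes e_b$. By Lemma 4.1, Assumption 2.1 holds for all Markov policies. There are $n(G+1)=O(H^8/\epsilon^4)$ agents.

The number of states is $\exp(\mathrm{poly}(H/\epsilon))$ and does not depend on $B$. Also, $q\le\mathrm{poly}(H/\epsilon)\,B^3\log B$. Hence both the dimension and $\log A$ are at most $\exp(\mathrm{poly}(H/\epsilon))\,B^8$.

Fix an $\epsilon$-CE $\pi$ and a main agent $i$. We drop the subscript $i$ from $W$, $b$, $p$ and $f$. Expectations are under $\pi$ unless stated otherwise.

**Step 1: The forecasts are calibrated.** Let $\bar p_h=\mathbb E[W_h\mid s_h,b_h]$. Forecaster $(i,h)$ can replace $b_h$ by the grid point nearest to $\bar p_h$. This does not affect $W_h$, and the forecaster's loss depends on nothing later. Its CE inequality gives
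$$\mathbb E(b_h-\bar p_h)^2\le2\epsilon/G.$$

Write $\sum_h(W_h-b_h)=Z+\Delta$, where $Z=\sum_h(W_h-\bar p_h)$. By Minkowski's inequality, $\|\Delta\|_2\le\sqrt{2\epsilon G}\le\sqrt G/12$.

Since $\pi$ is Markov, $Z$ is a martingale with respect to the full history, including the hidden randomness of earlier rounds. Its increments lie in $[-1,1]$. By convexity, its fourth moment is at most that of a sum of $G$ independent signs, so $\mathbb EZ^4\le3G^2$.

Clipping is 1-Lipschitz, and $(|z|-c)_+\le z^2/(4c)$ for $c>0$. Therefore
$$\big\|12\sqrt G\,f-Z\big\|_2\le\|\Delta\|_2+\frac{\sqrt3\,G}{24\sqrt G}\le\frac{\sqrt G}6. \tag{4}$$

**Step 2: Tilting is valuable.** Let $p_h\in[\frac14,\frac34]$ be agent $i$'s success probability in round $h$. Define
$$\xi_h=\frac{W_h-p_h}{p_h(1-p_h)},\qquad X=\sum_h\xi_h.$$
Condition on everything that precedes the draw of $W_h$. Then $\xi_h$ has mean zero and second moment at most $16/3$, and $\xi_hW_h$ has mean one. Also, $|\xi_h|\le4$.

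Orthogonality of martingale increments gives $\mathbb E[XZ]=G$ and $\|X\|_2\le3\sqrt G$. Together with (4) and Cauchy–Schwarz, this yields
$$\mathbb E[Xf]\ge\frac{G-G/2}{12\sqrt G}=\frac{\sqrt G}{24}.$$

Now run $\pi$ with every round $i$-tilted. The likelihood ratio of this process to the original one is $\mathcal L=\prod_h(1+\gamma\xi_h)$. By (3),
$$\mathcal L\le2,\qquad|\mathcal L-1-\gamma X|\le e^{4\gamma G}-1-4\gamma G\le16\gamma^2G^2.$$
Using (3) again,
$$\mathbb E_{\rm tilted}f-\mathbb Ef\ge\frac{\gamma\sqrt G}{24}-8\gamma^2G^2\ge\frac{\gamma\sqrt G}{48}\ge\frac{2\epsilon}G. \tag{5}$$

**Step 3: The equilibrium uses the root key.** Let agent $i$ apply the modification of Section 4.2 in every round. Couple this process with the tilted one, layer by layer, until their states first differ. The total variation distance between the two state sequences is at most
$$\sum_h\mathbb E_{\rm tilted}\,\zeta_i(\boldsymbol a_h)\le2\sum_h\mathbb E\,\zeta_i(\boldsymbol a_h).$$

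The CE condition says that the modification raises $\mathbb Ef$ by at most $\epsilon/G$. The range of $f$ has length one, so (5) forces the distance above to be at least $\epsilon/G$.

Let $p^\star$ be the probability that an episode of $\pi$ uses the root key in some round. Averaging over $i$ and applying Lemma 4.2 gives
$$\epsilon/G\le2G(4\rho+p^\star).$$
Hence $p^\star\ge\epsilon/(4G^2)$.

**Step 4: Counting episodes.** Run a successful $T$-episode learner, and then play its output for one episode. States and losses are known functions of the actions and the outcomes $W$, so Lemma 4.3 applies. It gives
$$\frac23\cdot\frac{\epsilon}{4G^2}\le\frac{2H(T+1)}{B^D}.$$
Thus $T+1\ge\epsilon B^D/(12H^3)$.

For $d\ge\exp(\mathrm{poly}(H/\epsilon))$, we may take $B=\lfloor d^{1/16}\rfloor$ and pad the features with zeros. Since $D=\Theta(H^{3/2}/\epsilon)$, the theorem follows. ∎

## C Analysis of Algorithm 1 (Theorem 5.1)

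### C.1 Estimation and Coverage

Each update at least doubles the determinant of the updated matrix, because
$$\det(\Lambda+\hat C)\ge\det(\Lambda)\big(1+\operatorname{tr}(\Lambda^{-1}\hat C)\big).$$
After $t$ updates of one matrix, we therefore have $2^t\le(1+t/\lambda)^d$. The number of epochs is thus at most some $E=O(mHd\log(d/\lambda))$.

Estimate every entry of each moment vector and matrix to accuracy $\iota=\alpha\lambda/(4Ed^2H)$. There are $O(E^2mHd^2B^D)$ entries in total, and each estimate uses fresh bounded samples. By Hoeffding's inequality and a union bound, all estimates are accurate with probability $1-\delta$. The total number of episodes is
$$B^D\cdot\mathrm{poly}(m,d,H,1/\epsilon,\log B)\cdot\log(2/\delta),$$
which is within the claimed bound. We work on this event from now on.

**Regression is accurate on known states.** Fix an agent, a layer and a leaf $\omega$, and drop the agent's index. The opponents play a state-independent mixture of product softmax policies. By Assumption 2.1,
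$$Q_\omega(s,a):=\mathbb E[\ell+\underline V(s')\mid s,a,\omega]=\phi(s,a)^\top\theta_\omega,\qquad\|\theta_\omega\|_2\le H\sqrt d.$$
A replay entry with second moment $C$ has $\mathbb E[\phi y]=C\theta_\omega$. Consequently,
$$\hat\theta_\omega-\theta_\omega=\Lambda^{-1}(-\lambda\theta_\omega+g),\qquad\|g\|_2\le2Ed^{3/2}H\iota\le\alpha\lambda/2.$$
At a known state, every action therefore satisfies
$$\big|\phi(s,a)^\top\hat\theta_\omega-Q_\omega(s,a)\big|\le\sqrt{\lambda\Gamma}\,H\sqrt d+\alpha/2=\alpha. \tag{6}$$

**The output rarely visits unknown states.** In the last epoch, the true second moment $C$ in Step 2 satisfies $\operatorname{tr}(\Lambda^{-1}C)\le1+d^2\iota/\lambda\le2$. By Markov's inequality,
$$\Pr_\pi(s_h\text{ is not known to }i)\le\frac2\Gamma=\frac{\epsilon}{4H^2}. \tag{7}$$

### C.2 Controlling Swap Regret via the Smooth Window

Fix an agent and a state $s$ in the last epoch. Let $Y=\ell+\underline V(s')$. Write $\bar L(s)$ and $\mathrm{Var}(s)$ for the mean and variance of $Y$ under $\pi$ at $s$.

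The smallest mean of $Y$ that a modification at $s$ can achieve is
$$\Phi(s)=\sum_a\min_b\ \operatorname{avg}_\omega\ \bar p_\omega(a\mid s)\,Q_\omega(s,b).$$
The identity is a modification, so $\Phi\le\bar L$. By (6), $|\hat\Phi-\Phi|\le\alpha$ at known states. Hence
$$0\le\underline V\le\Phi\le\bar L\le H\ \text{ everywhere},\qquad\underline V\ge\Phi-2\alpha\ \text{ at known states}. \tag{8}$$

**Lemma C.1.** *At every known state,*
$$\bar L-\Phi\le\frac{11}D\sqrt{\mathrm{Var}}+\frac{12H}{D^3}+3\alpha.$$

*Proof.* For a node $v$, let $Q_v$ be the average of $Q_\omega(s,\cdot)$ over the leaves below $v$. Define $L_k=\operatorname{avg}_{|v|=k}\langle p_v,Q_v\rangle$ for $1\le k\le D$.

For $k<D$, the number $L_k$ is the conditional mean of $Y$ given that the agent draws time scale $k$. Therefore
$$\bar L=\sum_kw_kL_k,\qquad\sum_kw_k(L_k-\bar L)^2\le\mathrm{Var}. \tag{9}$$

We use the following guarantee for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Suppose there are at most $A$ actions, $B$ steps, and losses in an interval of length $R$. With learning rate $\sqrt{8\ln A/B}/R$, the average regret is at most $R\sqrt{\ln A/(2B)}$.

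The children of each node run this algorithm on the estimated losses. By (6), we may take $R=2H$, so the average regret on the estimates is at most $\alpha$. Applying (6) twice more gives
$$\operatorname{avg}_j\langle p_{vj},Q_{vj}\rangle\le\min_bQ_v(b)+3\alpha.$$

Under any modification $\psi$, the mean of $Y$ is
$$\sum_{k=1}^{D-1}w_k\operatorname{avg}_{|v|=k}\sum_ap_v(a)\,Q_v(\psi(a))\ \ge\ \sum_{k=1}^{D-1}w_kL_{k+1}-3\alpha.$$
Since $w_0=w_D=0$, summation by parts yields
$$\bar L-\Phi\le\sum_{k=1}^D(w_k-w_{k-1})(L_k-\bar L)+3\alpha. \tag{10}$$

Write $w_k=a_k^2/K$ with $a_k=\min\{k,D-k\}$. Since $D$ is even, $K=(D^3+2D)/12\ge D^3/12$. For $1\le k<D$, we have $|w_k-w_{k-1}|\le3a_k/K$. Thus
$$\sum_{k=1}^{D-1}\frac{(w_k-w_{k-1})^2}{w_k}\le\frac{9D}K\le\frac{108}{D^2}.$$
By Cauchy–Schwarz and (9), the terms with $k<D$ in (10) sum to at most $11\sqrt{\mathrm{Var}}/D$. The term $k=D$ is at most $H/K\le12H/D^3$. ∎

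### C.3 Summing over the Horizon

Since $\underline V\le\Phi$, backward induction gives $\underline V\le V_{\psi\diamond\pi}$ for every modification $\psi$. The agent's CE gap is therefore at most
$$V_\pi(s_1)-\underline V(s_1)=\sum_{h=1}^H\mathbb E_\pi\big[\bar L(s_h)-\underline V(s_h)\big]. \tag{11}$$

We have $Y^2\le2H+\underline V(s')^2$, and (8) gives $\bar L\ge\underline V\ge0$. Hence
$$\mathrm{Var}(s)\le2H+\mathbb E_\pi[\underline V(s')^2\mid s]-\underline V(s)^2.$$
Summing along an episode gives $\sum_h\mathbb E_\pi\mathrm{Var}(s_h)\le2H^2$. By Cauchy–Schwarz,
$$\sum_h\mathbb E_\pi\sqrt{\mathrm{Var}(s_h)}\le\sqrt2\,H^{3/2}.$$

Apply Lemma C.1 and (8) at known states, and apply (7) to the remaining states. Then (11) is at most
$$\frac{11\sqrt2\,H^{3/2}}D+\frac{12H^2}{D^3}+5H\alpha+H^2\cdot\frac{\epsilon}{4H^2}.$$
Each of the four terms is at most $\epsilon/4$. The argument applies to every agent, so $\pi$ is an $\epsilon$-CE. ∎
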